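\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\allowdisplaybreaks

\title{\bf A sharp threshold for the star-discrepancy of\\ Monte Carlo point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Heinrich, Novak, Wasilkowski and Wo\'zniakowski showed that $O(s\ve^{-2})$ independent uniform points in $[0,1]^s$ suffice to reach star-discrepancy $\ve$. Aistleitner and Hofer gave a version with a prescribed success probability $q$, whose influence on their bound fades as $s$ grows. We prove that there is a sharp threshold: for fixed $\ve,q\in(0,1)$ and $s\to\infty$, the number of random points needed is $(\alpha(\ve)+o(1))s$, where $\alpha(\ve)$ does not depend on $q$. More precisely, when $N/s$ converges to a positive number, the star-discrepancy of $N$ random points converges to a continuous and strictly decreasing function of that number. We obtain no closed formula for this function. The main step is a theorem on sparse random graphs which needs no convexity assumption: on the graph formed by a fixed number of independent random permutations, the optimum of every local labelling problem with finitely many labels and a Lipschitz objective converges in probability.
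\end{abstract}

\section{Introduction and statement of results}

For points $X_1,\dots,X_N\in[0,1]^s$ and the Lebesgue measure $\lambda$ put
$$
D_N^\pm=\sup_{x\in[0,1]^s}\pm\Big(\frac1N\sum_{n=1}^N\mathbf 1_{[0,x]}(X_n)-\lambda([0,x])\Big).
$$
The star-discrepancy is $D_N^*=\max(D_N^+,D_N^-)$. Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{hnww} proved that $D_N^*\le\ve$ can be achieved with $O(s\ve^{-2})$ points. Neither exponent can be lowered, by results of Hinrichs \cite{hi} and Dick \cite{dick}. The constant was made explicit in \cite{ai} and has been reduced several times, see \cite{gpw,su}. These upper bounds rest on Monte Carlo point sets, and from now on the $X_n$ are independent and uniformly distributed.

Aistleitner and Hofer \cite{ah} asked how much it costs to succeed with a prescribed probability $q$. They showed that
\begin{equation}\label{ah}
D_N^*\le 5.7\sqrt{4.9+s^{-1}\log\big((1-q)^{-1}\big)}\,\sqrt{s/N}
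\end{equation}
with probability at least $q$, and they observed that the dependence on $q$ almost disappears in high dimension. Doerr \cite{do} proved a lower bound of order $\sqrt{s/N}$ for $N\ge s$. This suggests that for a given accuracy $\ve$ there is a critical number of points per dimension, below which Monte Carlo fails and above which it succeeds. Concentration of measure does not prove this. It says that $D_N^*$ is close to its mean, but at a fixed ratio $N/s$ the mean could oscillate as $s$ grows. We show that it does not.

\begin{theorem}\label{th1}
There is a continuous, strictly decreasing bijection $\Delta:(0,\infty)\to(0,1)$ with the following property. For every $\eta>0$ there is an $s_0$ such that for all $s\ge s_0$ and $N\ge1$
$$
\Pp\big(|D_N^*-\Delta(N/s)|>\eta\big)\le 2e^{-N\eta^2}.
$$
\end{theorem}

\begin{cor}\label{co1}
Let $n(s,\ve,q)$ be the smallest $N$ with $\Pp(D_N^*\le\ve)\ge q$. For all fixed $\ve,q\in(0,1)$,
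$$
\lim_{s\to\infty}\frac{n(s,\ve,q)}{s}=\Delta^{-1}(\ve).
$$
\end{cor}

Thus for $s\to\infty$ and $N/s\to\alpha$ the best possible factor of $\sqrt{s/N}$ in \eqref{ah} tends to $\sqrt\alpha\,\Delta(\alpha)$, for every fixed $q$. By \eqref{ah} and \cite{do}, $\Delta^{-1}(\ve)$ is of order $\ve^{-2}$ as $\ve\to0$. Our proof gives neither a closed formula for $\Delta$ nor a bound for $s_0$.

When $N$ is proportional to $s$, only those coordinates of the points matter which lie within $O(1/s)$ of $1$. They form a sparse random graph. On this graph $D_N^-$ is a covering problem, of the kind for which the interpolation method \cite{bgt} is designed. But $D_N^+$ asks for many points with a small bounding box. This resembles minimum bisection, and lacks the convexity that interpolation requires. We therefore prove a convergence theorem without any such assumption.

Fix $d\ge1$ and a probability distribution on a finite set $\Omega$. The graph $G_n$ on $[n]=\{1,\dots,n\}$ consists of independent uniform permutations $g_1,\dots,g_d$, together with i.i.d.\ \emph{marks} $\omega_v\in\Omega$. Let $\T$ be the Cayley tree of the free group on $d$ generators, with root $o$. Given a labelling $x:[n]\to\mathcal X$ and a vertex $v$, following all words in the $g_j^{\pm1}$ from $v$ produces a labelling of $\T$ by pairs $(\omega,x)$. Let $\Ll(x)$ be its law for a uniformly chosen $v$. A \emph{local objective} is a Lipschitz function $\Phi$ of the marginal of $\Ll(x)$ on a fixed ball of $\T$.

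\begin{theorem}\label{th2}
For every finite set $\mathcal X$ and every local objective $\Phi$, the random variable $\max_{x:[n]\to\mathcal X}\Phi(\Ll(x))$ converges in probability to a constant as $n\to\infty$.
\end{theorem}

This includes the minimum bisection width of $G_n$ divided by $n$. The existence of such a limit for sparse random graphs is a well-known problem, see \cite{dms}. Taking for $-\Phi$ the distance to a given law, one obtains the local-global convergence conjectured by Hatami, Lov\'asz and Szegedy \cite{hls}, for the permutation model of random $2d$-regular graphs. We are not aware of an earlier proof. The closest result we know is the sufficient condition of Backhausz, Bordenave and Szegedy \cite{bbs} for a process on the tree to be realizable on random regular graphs.

The plan is as follows. We take an almost optimal labelling along one sequence of sizes, and plant its local statistics in graphs of all sizes. If the planted graphs differ substantially from $G_n$, then the conditional laws of the planted labels given the graph have a positive ``Bethe functional''. These conditional laws can be approximated by local rules, so they also occur along the original sequence of sizes. There they contradict an entropy inequality, Lemma \ref{key}.

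Several tools are borrowed. The counting bound and the Markov approximation come from Bowen's theory of the $f$-invariant \cite{bo}; see also \cite{bc}. Typical processes and their entropy inequalities are due to Backhausz and Szegedy \cite{bs}. We use the scheme of Aizenman, Sims and Starr \cite{ass} for planted models as in \cite{ckpz}, with Montanari's pinning lemma \cite{mo}. Inequality \eqref{l3} has a counterpart in coding theory \cite{kymp}, and the locality property in Section \ref{sec:end} is a quantitative form of endogeny \cite{ab}.

\section{Preliminaries}

Directions $j$ range over $\{\pm1,\dots,\pm d\}$. A \emph{port} is a pair $h=(v,j)$ of a vertex and a direction, and we write $h_j=(o,j)$. An edge joins a port $h$ of direction $j$ to a port $\bar h$ of direction $-j$. In $\T$, the \emph{side} of $h=(v,j)$ is the component of $v$ after removal of this edge. The \emph{predecessors} of $h$ are the ports $\overline{(v,i)}$, $i\ne j$. The ports \emph{behind} $h$ are $h$, its predecessors, their predecessors, and so on. Labels of ports are regarded as parts of the label of their vertex.

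A \emph{process} is a translation invariant random labelling $(\omega_v,x_v)_{v\in\T}$, where the $x_v$ lie in a compact metric space. It is \emph{typical} if for every weak neighbourhood $\mathcal O$ of its law
$$
\limsup_{n\to\infty}\Pp\big(G_n\text{ has a labelling $x$ with }\Ll(x)\in\mathcal O\big)>0 .
$$
Weak limits of typical processes are typical. A typical process stays typical if we adjoin finite-valued i.i.d.\ labels. It also stays typical if we replace $x$ by a finite-valued, equivariant, measurable function of $(\omega,x)$. To see this, approximate the function in probability by an almost surely continuous function of finite range, and apply the latter in $G_n$.

We write $H$ for entropy, $I$ for mutual information, and $\mathrm{TC}$ for the relative entropy of a joint law with respect to the product of its marginals. Attach independent uniform variables $U_e\in[0,1]$ to the edges of $\T$. At \emph{level} $t$ an edge is \emph{retained} if $U_e\le t$, and \emph{erased} otherwise. At level $1$ the $U_e$ play no role and may be left out.

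A \emph{system} $\F=(\F_h)$ is an equivariant family of countably generated $\sigma$-algebras, where $\F_h$ depends only on a given process and on the $U_e$ on the side of $h$. Port labels are identified with the system they generate. At level $t$, let $\mathcal I_h$ reveal $U_e$ for the edge $e$ at $h$, and also $\F_h$ if $e$ is retained. For $h=(v,j)$, let $\F_h^-$ be generated by $\omega_v$ and the $\mathcal I_g$ of all predecessors $g$ of $h$. Define
\begin{gather*}
V_t(\F)=\mathrm{TC}\big(\omega_o,\mathcal I_{\bar h_1},\mathcal I_{\bar h_{-1}},\dots,\mathcal I_{\bar h_{-d}}\big),\qquad
J(\F,\G)=\sum_j I(\F_{\bar h_j};\G_{h_j}),\\
B_t(\F)=V_t(\F)-\tfrac t2J(\F,\F).
\end{gather*}
By invariance $J$ is symmetric. For $\G\subset\F$ and $J(\F,\F)<\infty$ put
$$
\Box(\F,\G)=J(\F,\F)-2J(\F,\G)+J(\G,\G)=\sum_jI(\F_{\bar h_j};\F_{h_j}\mid\G_{\bar h_j},\G_{h_j}).
$$
Then $0\le\Box(\F,\G)\le J(\F,\F)-J(\G,\G)$.

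\begin{lemma}\label{mono}
Let $J(\F,\F)<\infty$, and let $\F^-\subset\F$ at level $t$. For $\G\subset\F$ and $u\le t$,
\begin{align}
V_t(\F)-V_u(\G)&\le tJ(\F,\F)-uJ(\G,\F),\label{l1}\\
B_t(\F)-B_u(\G)&\le \tfrac{t-u}2J(\F,\F)+\tfrac u2\Box(\F,\G),\label{l2}\\
B_t(\F)&\le B_t(\F^-).\label{l3}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal I'_h\subset\mathcal I_h$ be formed from $\G$ at level $u$. Replace the $\mathcal I_{\bar h_j}$ by the $\mathcal I'_{\bar h_j}$, one at a time. In step $j$ all other arguments of $\mathrm{TC}$ are contained in $\F^-_{h_j}$, so the loss is at most $I(\mathcal I_{\bar h_j};\F^-_{h_j}\mid\mathcal I'_{\bar h_j})$. Hence
\begin{equation}\label{l0}
V_t(\F)-V_u(\G)\le tJ(\F,\F^-)-uJ(\G,\F^-).
\end{equation}
Enlarging $\F^-$ to $\F$ in each conditional information gives \eqref{l1}, and \eqref{l2} is a rearrangement of it. Taking $u=t$ and $\G=\F^-$ in \eqref{l0} gives $B_t(\F)-B_t(\F^-)\le-\frac t2\Box(\F,\F^-)\le0$.
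\end{proof}

Call $\F$ \emph{bounded} if, for some $\Lambda$ and every $h$, the joint law of $\F_h$ and $\F_{\bar h}$ has a density $W\in[1/\Lambda,\Lambda]$ with respect to the product of its marginals. Conditional expectations and $L^2$-norms of such densities always refer to this product measure.

\begin{lemma}\label{diag}
Let $\F$ be bounded and $\delta>0$. There is an $\ell\in(0,\delta]$ such that every chain of systems $\F\supset\F^0\supset\F^1\supset\cdots$ satisfies
$$
\sum_{k\ge0}\min\big(\ell,\Box(\F^k,\F^{k+1})\big)\le\delta .
$$
\end{lemma}

\begin{proof}
It suffices to treat one direction. Let $\Box_k$ be its contribution, and let $W_{k,l}=\E[W\mid\F_h^k\otimes\F^l_{\bar h}]$. Constants $C$ depend only on $\Lambda$. Put
$$
w_k=W_{k+1,k+1},\quad x_k=W_{k,k+1}-w_k,\quad y_k=W_{k+1,k}-w_k,\quad z_k=W_{k,k}-w_k-x_k-y_k .
$$
The quantity $\Box_k$ is the relative entropy of $W_{k,k}$ with respect to the density $W_{k,k+1}W_{k+1,k}/w_k$. Bounding it by the $\chi^2$-divergence gives $\Box_k\le C\|z_kw_k-x_ky_k\|_2^2$.

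Choose variables $a,a'$ on the two sides, with at most $L$ values each, such that $S=\E[W\mid a,a']$ satisfies $\|W-S\|_2^2\le\eta$. Let $\sigma_k$ be the $\ell^1$-distance between the conditional laws of $a$ given $\F_h^k$ and given $\F^{k+1}_h$. Define $\sigma_k'$ likewise. Orthogonality of martingale differences gives $\sum_k\|\sigma_k\|_2^2\le L$, and the same for $\sigma_k'$.

The maps from $W$ to $x_k,y_k,z_k$, $k\ge0$, are mutually orthogonal projections. They send $S$ to functions bounded by $C\sigma_k$, $C\sigma_k'$ and $C\sigma_k\sigma'_k$. Let $\tilde x_k,\tilde y_k,\tilde z_k$ be the images of $W-S$. All these functions are uniformly bounded, and $\sigma_k,\sigma_k'$ are independent under the product measure. Hence
$$
\Box_k\le C\|\sigma_k\|_2^2\|\sigma'_k\|_2^2+C\big(\|\tilde x_k\|_2^2+\|\tilde y_k\|_2^2+\|\tilde z_k\|_2^2\big).
$$
Using $\min(\ell,b)\le\sqrt{\ell b}$ for the first term, we get $\sum_k\min(\ell,\Box_k)\le CL\sqrt\ell+C\eta$. Choose first $\eta$ and then $\ell$.
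\end{proof}

Next comes the counting bound. Let $M$ be a system of finite-valued port labels. The \emph{star} of a vertex consists of its mark, the labels $M^{\rm out}$ of its own ports, and the labels $M^{\rm in}$ of the opposite ports, with a blank for each erased edge. Put
$$
H_0(n,t)=nH(\omega_o)+d\log\Big(\tbinom n{\lfloor tn\rfloor}^2\lfloor tn\rfloor!\Big).
$$
Up to $o(n)$, this is the entropy of $G_n$ when each edge is kept with probability $t$.

\begin{lemma}\label{count}
Consider marked and port-labelled graphs on $[n]$ formed by $d$ partial permutations with $tn+O(n^{2/3})$ edges each. The number of those whose empirical star law is within $o(1)$ of the star law of $M$ at level $t$ is at most
$$
\exp\Big(H_0(n,t)+n\big(H(M^{\rm out}\mid\omega_o,M^{\rm in})-B_t(M)\big)+o(n)\Big).
$$
In particular, if $(\omega,M)$ is typical, then at level $1$
\begin{equation}\label{first}
B_1(M)\le H(M^{\rm out}\mid\omega_o,M^{\rm in}).
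\end{equation}
\end{lemma}

\begin{proof}
The stars can be assigned to the vertices in $\exp(nH(\omega_o,M^{\rm in},M^{\rm out})+o(n))$ ways. In direction $j>0$, compatible ports can then be joined in at most $\lfloor tn\rfloor!\exp(-tnH(M_{h_j},M_{\bar h_j})+o(n))$ ways. With the binary entropy $H_2$ we have
$$
H(\omega_o,M^{\rm in})=H(\omega_o)+\sum_j\big(H_2(t)+tH(M_{\bar h_j})\big)-V_t(M).
$$
This gives the bound. For $t=1$, each marked graph that was counted has probability $\exp(-H_0(n,1)+o(n))$. So \eqref{first} follows from Markov's inequality.
\end{proof}

\begin{lemma}[pinning, see \cite{mo,ckpz}]\label{pin}
Let $c_1,\dots,c_m$ have any joint law on a fixed finite alphabet. Choose $\theta$ uniformly in $[0,m^{-1/2}]$ and reveal each $c_v$ with probability $\theta$. For fixed $k$, the conditional law of $k$ uniformly chosen variables has expected total variation distance $o(1)$ from the product of its marginals, uniformly in the joint law.
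\end{lemma}

Indeed, the conditional entropy of $k-1$ random variables is bounded, and its derivative in $\theta$ is at most $-m$ times their conditional mutual information with one further random variable. Pinsker's inequality and induction on $k$ finish the proof.

\section{Proof of Theorem \ref{th2}}

\subsection{An entropy inequality}

For bounded systems the right-hand side of \eqref{first} can be removed.

\begin{lemma}\label{key}
Let $\F$ be a bounded system which is measurable with respect to a typical process. If $\F^-\subset\F$ at level $1$, then $B_1(\F)\le0$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and take $\ell$ from Lemma \ref{diag}. Choose finite-valued $\F_h$-measurable variables $a_h$ such that $W$ is within $\eta$ of a function $w(a_h,a_{\bar h})$ in $L^2$. For a system $\mathcal H\subset\F$, let $\tau_h$ be the conditional law of $a_h$ given $\mathcal H_h$. Let $Q_h$ be the cell of a cubical grid which contains the vector $\tau_h$. The density belonging to $\mathcal H$ is within $\eta$ of $\sum_{a,a'}w(a,a')\tau_h(a)\tau_{\bar h}(a')$. For a fine grid it is therefore within $2\eta$ of a function of $(Q_h,Q_{\bar h})$. Since $z\log z$ is Lipschitz on $[1/\Lambda,\Lambda]$, we can fix $\eta$ and the mesh such that
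\begin{equation}\label{quant}
J(\mathcal H,\mathcal H)-J(Q,Q)\le\ell
\end{equation}
for every $\mathcal H$ and every translate of the grid.

Now fix $\theta>0$ and put $\F^0=\F$. Given $\F^k$, form $\tau^k$ and $Q^k$ from $\mathcal H=\F^k$. By averaging, the grid can be translated so that each $\tau_h^k$ is within $\theta$ of a cell boundary with probability at most $C\theta$, where $C$ does not depend on $k$ or $\theta$. Let $\G_h^k$ be generated by the $Q^k_g$ and the marks at all ports $g$ behind $h$. Put $\F^{k+1}=(\G^k)^-$. By induction,
$$
(\F^k)^-\subset\F^k,\qquad \F^{k+1}\subset\G^k\subset\F^k .
$$
By \eqref{l3}, \eqref{l2} and \eqref{quant},
$$
B_1(\F^k)-B_1(\F^{k+1})\le B_1(\F^k)-B_1(\G^k)\le\ell .
$$
By \eqref{l2} the left-hand side is also at most $\Box(\F^k,\F^{k+1})$. So Lemma \ref{diag} gives $B_1(\G^k)\ge B_1(\F)-2\delta$ for all $k$.

Apply \eqref{first} to the labels $M_h$ which list the generators of $\G^k_h$ up to depth $L$. Apart from the $Q^k_{h_j}$, the labels $M^{\rm out}$ are determined by $\omega_o$ and $M^{\rm in}$. Letting $L\to\infty$ we obtain
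$$
B_1(\F)-2\delta\le B_1(\G^k)\le\sum_jH\big(Q^k_{h_j}\mid\F^{k+1}_{h_j}\big).
$$
The sequence $(\tau_h^k)_k$ is a bounded reverse martingale, so $\tau_h^k-\tau_h^{k+1}\to0$ in probability. For large $k$, the cell $Q_h^k$ can therefore be predicted from $\F^{k+1}_h$ with error probability at most $(C+1)\theta$. The number of cells is bounded independently of $\theta$. By Fano's inequality the right-hand side can thus be made arbitrarily small. Finally let $\delta\to0$.
\end{proof}

\subsection{Choice of a process}

Exchanging two values of a permutation, or changing one mark, changes $n\Phi(\Ll(x))$ by $O(1)$. By Azuma's inequality, a fixed deviation of $\max_x\Phi$ from its mean has probability exponentially small in $n$. It remains to show that the means converge. Suppose instead that
\begin{equation}\label{contra}
\liminf_{n\to\infty}\E\max_x\Phi<\phi<\limsup_{n\to\infty}\E\max_x\Phi .
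\end{equation}
For a process $\xi=(\omega,x)$, let $\Ss^t_h$ be generated by the $U_e$ on the side of $h=(v,j)$ and by the labels $\xi$ of the retained cluster of $v$ in that side at level $t$.

\begin{lemma}\label{choice}
There is a finite-valued typical process $\xi$, whose labels include an $\mathcal X$-valued component with objective value greater than $\phi$, such that $\Ss^1$ is bounded and
\begin{equation}\label{smooth}
\Box(\Ss^1,\Ss^{1-\ve})=o(\ve)\qquad\text{along some sequence }\ve\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Given $G_n$, choose $x$ with probability proportional to $\exp(\beta n\Phi(\Ll(x)))$. The expected objective is at least $\E\max\Phi-\beta^{-1}\log|\mathcal X|$. For large $\beta$, the random law $\Ll(x)$ therefore converges in distribution along a subsequence to a random invariant law whose expected objective exceeds $\phi$.

Exchanging two values of $g_j$ changes the probability of $(G_n,x)$ by at most a constant factor $\Lambda$. Let $f(a,a')$ be the proportion of edges of direction $j$ whose two sides show the patterns $a,a'$ up to a fixed depth. Almost all pairs of edges are far apart and far from short cycles. For such a pair, the exchange turns $(a,a'),(b,b')$ into $(a,b'),(b,a')$. Thus for continuous $\psi\ge0$
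$$
\E\big[\psi(\Ll)f(a,a')f(b,b')\big]\le\Lambda\,\E\big[\psi(\Ll)f(a,b')f(b,a')\big]+o(1).
$$
So the limit satisfies $f(a,a')f(b,b')\le\Lambda f(a,b')f(b,a')$ almost surely, at every depth. Summing over $b,b'$, and then instead over $a',b$, shows that $\Ss^1$ is bounded. Choose a law in the support of the limit which has this property and objective greater than $\phi$. It is typical.

Let $f_\ve(t)=\Box(\Ss^t,\Ss^{t(1-\ve)})$. Apply Lemma \ref{diag} to the chain with levels $t(1-\ve)^k$, and integrate over $t\in(1-\ve,1]$ against $dt/t$. This gives
$$
\int_0^1\min(\ell,f_\ve(t))\,\frac{dt}t\le\delta\log\frac1{1-\ve}.
$$
Hence $f_\ve/\ve\to0$ in measure. So there is a $t_0$ arbitrarily close to $1$ with $f_\ve(t_0)=o(\ve)$ along a sequence.

Cut each edge of $\T$ with probability $1-t_0$, and label the resulting components by independent copies of the process. Record each cut in the label of the endpoint whose port has positive direction. The new process is typical, because cutting edges of $G_n$ at random and rejoining the ports uniformly preserves the law of $G_n$. Its objective exceeds $\phi$ if $t_0$ is close to $1$. Its density across an edge equals $1$ if the edge is cut, and equals the old density for $\Ss^{t_0}$ otherwise. So it is bounded, and its value of $\Box(\Ss^1,\Ss^{1-\ve})$ is $t_0f_\ve(t_0)$.
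\end{proof}

We fix this $\xi$ and its bound $\Lambda$. In the rest of this section $\ve$ belongs to the sequence in \eqref{smooth}. Put $J_*=\frac12J(\Ss^1,\Ss^1)$. A superscript $\xi$ means that the whole label $\xi_v$ takes the place of the mark $\omega_v$. Lemma \ref{mono} and the counting bound are unaffected by this change. By \eqref{l2} and \eqref{smooth},
\begin{equation}\label{slope}
B^\xi_1(\Ss^1)-B^\xi_{1-\ve}(\Ss^{1-\ve})\le\ve J_*+o(\ve).
\end{equation}

\subsection{Planted graphs}

Fix a large integer $r$. The \emph{colour} $c_v$ of a vertex of $\T$ is the pattern of $\xi$ on the ball of radius $r$ around $v$. Let $\mu$ be its law. The colour $c_h=c_{\bar h}$ of a port is the pattern on the two sides of its edge, each up to depth $r-1$. It is a function of the colour of either endpoint. Its law in direction $j$ is denoted by $p_j=p_{-j}$. Colours of probability zero are discarded.

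The \emph{Markov colouring} of $\T$ is the tree-indexed Markov chain in which each vertex colour has law $\mu$, opposite ports have the same colour, and the two sides of an edge are independent given this colour. Build up a finite subtree one vertex at a time. By the chain rule, each step adds at most $I(\Ss_h^1;\Ss^1_{\bar h}\mid c_h)$ to the relative entropy of the true colours with respect to the Markov colouring. This tends to $0$ as $r\to\infty$, since $J_*<\infty$. Hence
\begin{equation}\label{markov}
\text{on each fixed ball, the two colourings have total variation distance $o(1)$ as $r\to\infty$.}
\end{equation}

The \emph{planted graph} on $[m]$ has i.i.d.\ vertex colours of law $\mu$. The label $\xi_v$, and thus the mark $\omega_v$, is read at the centre of $c_v$. For each $j>0$, take a uniform maximal matching between ports of directions $j$ and $-j$ with equal colours, and match the remaining ports uniformly. The \emph{null graph} has i.i.d.\ colours and independent uniform permutations.

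All counts of colours, edges and finite patterns used below are within $O(m^{2/3})$ of their limiting proportions times $m$, except with probability smaller than any power of $m$. In particular, in the planted graph all but $O(m^{2/3})$ vertices $v$ see exactly the pattern $c_v$ up to distance $r$.

Keep each vertex with probability $\rho$, and each edge between kept vertices with probability $u$. The \emph{observation} $O$ consists of the kept vertices, their marks and the kept edges. Let $K_m(\rho,u)$ be the entropy of $O$ for the null graph minus its entropy for the planted graph. We need four facts. The first two also hold for $K^\xi$.

\medskip\noindent
(K1) \emph{$K_m(1,t)$ is the relative entropy of the planted observation with respect to the null observation. It is nondecreasing in $t$, and it is $O_r(m)$.}

The null probability of an observation depends only on the marks and the numbers of edges, and these have the same law in both models. This gives the first claim, and monotonicity follows by data processing. For the last claim, note that given the colours each planted permutation has entropy $\log m!-O_r(m)$.

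\medskip\noindent
(K2) \emph{$K_m(\rho,u)=K_{\lfloor\rho m\rfloor}(1,\rho u)+o(m)$, uniformly for $\rho\ge1/2$.}

Condition on the set of kept vertices, whose entropy cancels. On both sides of the identity the colours are i.i.d. Given the colours and the numbers of edges with each direction and pair of port colours, the edges are uniformly placed. These numbers agree up to $O(m^{2/3})$. So the two structures can be coupled to differ in $O(m^{2/3})$ vertices and edges. Their entropies then differ by $O(m^{2/3}\log m)$. The same holds for the null graph.

\medskip\noindent
(K3) \emph{There is a $\gamma>0$ such that $\limsup_m K_m(1,1-\ve)/m\ge\gamma$ for all small $\ve$ and large $r$.}

Complete the observation uniformly at random to $d$ permutations. In the planted case the result has $\max\Phi>\phi$ with probability tending to $1$. In the null case this has probability exponentially small in $m$ along a subsequence, by \eqref{contra}, at a rate independent of $r$ and $\ve$. Apply data processing to this event.

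\medskip\noindent
(K4) \emph{$\limsup_r\limsup_m\big(K_m^\xi(1,1)-K^\xi_m(1,1-\ve)\big)/m\le\ve J_*+o(\ve)$.}

Let $M_h$ be the labelled retained cluster on the side of $h$, up to depth $r-1$. Then $M^{\rm out}$ is determined by $\xi_o$ and $M^{\rm in}$. So Lemma \ref{count} gives $K_m^\xi(1,t)\ge mB_t^\xi(M)-o(m)$. For $t=1$ the observation determines all but $O(m^{2/3})$ colours. Therefore
$$
K_m^\xi(1,1)=m\Big(H(\xi_o)-H(\mu)+\sum_{j>0}H(p_j)\Big)+o(m)=mB_1^\xi(M)+o(m).
$$
As $r\to\infty$ we have $B_t^\xi(M)\to B_t^\xi(\Ss^t)$, and \eqref{slope} applies.

\subsection{A fixed point}

A \emph{channel} $\pi=(\pi_j)$ consists of laws $\pi_j$ of probability vectors $\tau$ on the port colours, where $\pi_j$ has mean $p_j$. A port of direction $j$ and colour $b$ emits a \emph{message} $\tau$ with law $\tau(b)p_j(b)^{-1}\pi_j(d\tau)$. Then $\tau$ is the conditional law of the colour given the message.

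Let the ports of the Markov colouring emit their messages independently given the colours. This defines $V_t(\pi)$, $J(\pi,\pi')$ and $B_t(\pi)$. Opposite messages have the density
$$
Z(\tau,\tau')=\sum_b\tau(b)\tau'(b)/p_j(b)
$$
with respect to $\pi_j\otimes\pi_{-j}$. Let $(T_t\pi)_j$ be the law of the conditional distribution of $c_{h_j}$, given $\omega_o$ and the messages of those predecessors of $h_j$ whose edges are retained at level $t$. All these objects depend continuously on $t$ and $\pi$.

Write $\pi'\preceq\pi$ if the messages of $\pi'$ can be produced from those of $\pi$ and independent randomness. This is the convex order. The map $T_t\pi$ is monotone in both $t$ and $\pi$. Lemma \ref{mono} holds for channels with the same proof, with $\preceq$ in place of $\subset$ and $T_t\pi$ in place of $\F^-$.

Let $A_h^i$ be the pattern of $\xi$ on the side of $h$ up to depth $R_i$. We choose $R_1<R_2<\cdots$ such that $J_i=\frac12J(A^i,A^i)$ satisfies
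$$
J_*-J_i\le\gamma\,8^{-i}/4 .
$$
Let $W_i\in[1/\Lambda,\Lambda]$ be the density of $(A_h^i,A^i_{\bar h})$. We suppress its dependence on the direction. For $r>R_i$, the pattern $A_h^i$ is a function of $c_h$. So $W_i$ extends bilinearly to a function $W_i(\tau,\tau')$, which is a probability density for $\pi_j\otimes\pi_{-j}$. Put
$$
P_i(\pi)=\sum_{j>0}\iint Z\log\frac Z{W_i}\,d\pi_j\,d\pi_{-j}\ \ge0 .
$$
These quantities will provide compactness as the number of colours grows.

\begin{lemma}\label{fix}
Let $k\ge1$. If $\ve$ is small enough, and then $r$ is large enough, there are $t\in[1-\ve,1]$ and a channel $\pi=T_t\pi$ with
$$
B_t(\pi)\ge\frac\gamma2+\sum_{i=1}^k4^iP_i(\pi).
$$
\end{lemma}

\begin{proof}
Choose $t\in[1-\ve,1-3\ve^2]$ and $\rho\in[\rho_0,\rho_1]=[1-2\ve^2,1-\ve^2]$ uniformly, and put $u=t/\rho$. Enlarge $O$ and $O^\xi$, in both models, by revealing the colours of kept vertices as in Lemma \ref{pin}. This changes $K$ and $K^\xi$ by $o(m)$. We take entropies for given $\theta$ and average over $\theta$ afterwards. A port of a kept vertex is \emph{free} if it has no edge in $O$. Let $\hat\pi_j$ be the empirical law of the conditional distributions of $c_h$ given $O$, over the free ports $h$ of direction $j$.

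\emph{Step 1: derivatives.} Given the colours, the law of the planted graph is invariant under permutations of ports of equal direction and colour. Together with the concentration of counts this yields the following two descriptions. They hold conditionally on $O$ and the colours of the kept vertices, with expected total variation error $O(m^{-1/3})$.
\begin{itemize}
\item[(E)] A uniformly chosen erased edge $\{h,h'\}$ of direction $j$ between kept vertices has density $\mathbf 1(c_h=c_{h'})/p_j(c_h)$ with respect to a uniform pair of free ports of directions $j$ and $-j$.
\item[(V)] Add to $O$ a uniformly chosen vertex $v$ that was not kept, keeping its edges to $O$ with probability $u$. Then $c_v$ has law $\mu$. Its ports are attached independently with probability $t$, each to a uniform free port of opposite direction and equal colour.
\end{itemize}
For the null graph the same holds without the colour constraints. Errors of this size change an entropy on $m^{O(1)}$ points by $o(1)$.

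Let $Z_e$ and $Z_v$ be the densities in (E) and (V) with respect to their null versions, after averaging over the unobserved colours given $O$. By the chain rule, $\partial_\rho K_m/m$ is the difference between the two conditional entropies of the data added in (V). For the other derivative let $w_e=\Pp(e\text{ is an erased edge}\mid O)$. Since $\Pp(O+e)/\Pp(O)=uw_e/(1-u)$, we have in either model
$$
\partial_uH(O)=-\frac1{1-u}\,\E\sum_ew_e\log\frac{uw_e}{1-u}.
$$
In each direction about $\rho^2(1-u)m$ edges between kept vertices are erased. Writing $\avg$ for averages over the null descriptions, we get
\begin{equation}\label{deriv}
\partial_\rho K_m=m\,\E\avg Z_v\log Z_v+o(m),\qquad
\partial_uK_m=\rho^2m\sum_{j>0}\E\avg Z_e\log Z_e+o(m).
\end{equation}
The same formulas hold with the superscript $\xi$.

A positive proportion of the ports is free. By Lemma \ref{pin}, the colours of boundedly many random free ports are therefore asymptotically independent given $O$. So the two expressions in \eqref{deriv} equal $m\E V_t(\hat\pi)$ and $\frac12\rho^2m\E J(\hat\pi,\hat\pi)$, up to $o(m)$. The means of the $\hat\pi_j$ tend to $p_j$, and we use the integral formulas for $V_t$ and $J$ to evaluate them at $\hat\pi$. Consequently
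\begin{equation}\label{ass}
\frac d{d\rho}K_m(\rho,t/\rho)=m\,\E B_t(\hat\pi)+o(m).
\end{equation}

\emph{Step 2: the value of $B_t$.} Let $\kappa$ be the upper limit of the average of $K_m(1,t)/m$ over $t$. By (K1) and (K3), $\gamma\le\kappa<\infty$. Let $m\to\infty$ in such a way that $\lfloor\rho_1m\rfloor$ runs through a sequence attaining $\kappa$. By (K2), the average over $t$ of $K_m(\rho_1,t/\rho_1)-K_m(\rho_0,t/\rho_0)$ is at least $(\rho_1-\rho_0)\kappa m-o(m)$. Pass to a subsequence along which $(t,\hat\pi)$ converges in distribution to a random pair $(t,\pi)$. Then \eqref{ass} gives
\begin{equation}\label{EB}
\E B_t(\pi)\ge\gamma .
\end{equation}

\emph{Step 3: the fixed point equation.} Add a vertex $v$ as in (V). By Bayes' formula, this reweights the conditional law of the colours by a bounded function of the colours of at most $2d$ random free ports. Asymptotic independence has two consequences. First, the conditional law at another random free port changes by $o(1)$ in expectation, so $\hat\pi$ changes by $o(1)$. Second, suppose that the port $(v,j)$ is free. Then the new conditional distribution of its colour has, given $O$, asymptotically the law $(T_t\hat\pi)_j$.

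On the other hand, the enlarged observation together with $v$ is within $o(1)$ in total variation of an observation together with a uniformly chosen kept vertex. So this conditional distribution is also a sample from the new $\hat\pi_j$. It follows that
$$
\E\Big[\psi(t,\pi)\Big(\int f\,d\pi_j-\int f\,d(T_t\pi)_j\Big)\Big]=0
$$
for all continuous $\psi$ and $f$. Hence $\pi=T_t\pi$ almost surely.

\emph{Step 4: the quantities $P_i$.} Here $o(1)$ refers to $m\to\infty$, then $r\to\infty$, then $\ve\to0$, with $i\le k$. Expectations include the averages over $t$ and $\rho$. Integrate the formula for $\partial_uK_m^\xi$ over $t$, and apply (K2), (K1) and (K4). This gives
$$
\sum_{j>0}\E\avg Z_e^\xi\log Z^\xi_e\le J_*+o(1).
$$
Let $\hat A_h$ be the pattern read from $O^\xi$ on the side of a free port $h$ up to depth $R_i$. If an edge needed for this is missing, give $\hat A_h$ a fixed admissible value. This exceptional event is determined by $O$. For the ports of a random erased edge $\{h,h'\}$ it has probability $O_i(\ve)$, and otherwise $\hat A_h=A_h^i$ and $\hat A_{h'}=A^i_{h'}$ with probability $1-o(1)$. Moreover $(A_h^i,A^i_{h'})$ has asymptotically the same law as on $\T$. Hence
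$$
\sum_{j>0}\E\avg Z_e^\xi\log\frac{Z_e^\xi}{W_i(\hat A_h,\hat A_{h'})}\le J_*-J_i+o(1).
$$
The function $z\log(z/w)$ is jointly convex, and $\E[Z^\xi_e\mid O]=Z_e$. So we may replace $Z_e^\xi$ by $Z_e$, and the denominator by its conditional expectation given $O$. As $\log W_i$ is bounded, we may then replace $\hat A$ by $A^i$ at a cost $o(1)$. Asymptotic independence now gives $\E P_i(\pi)\le J_*-J_i+o(1)$.

Together with \eqref{EB} this shows that $\E\big[B_t(\pi)-\sum_{i\le k}4^iP_i(\pi)\big]\ge3\gamma/4-o(1)$. So a suitable pair $(t,\pi)$ exists.
\end{proof}

\subsection{Locality, and the contradiction}\label{sec:end}

Take $t$ and $\pi$ from Lemma \ref{fix}. By \eqref{l1} with trivial $\G$,
$$
B_t(\pi)\le\tfrac12J(\pi,\pi)\le P_1(\pi)+d\log\Lambda .
$$
So Lemma \ref{fix} implies, with a constant $C$ depending only on $d$ and $\Lambda$,
\begin{equation}\label{tight}
J(\pi,\pi)\le C,\qquad P_i(\pi)\le C4^{-i}\quad(i\le k).
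\end{equation}
For $u\in[1-2\ve,1-\ve]$ we have $T_u\pi\preceq\pi$. Thus the iterates $T_u^l\pi$ decrease to a fixed point $\pi^u$ of $T_u$, which increases with $u$. By \eqref{l3} and \eqref{l2},
\begin{equation}\label{Bu}
B_u(\pi^u)\ge B_u(\pi)\ge\gamma/2-C\ve .
\end{equation}
Both $Z$ and $W_i$ are bilinear. By convexity, \eqref{tight} therefore also holds for $\pi^u$.

For each direction enumerate the events $\{A^i_h=a\}$, over all $i$ and $a$, as $C_1,C_2,\dots$. To a message $\tau$ associate the vector $Y=(2^{-l}\tau(C_l))_{l\ge1}$, with entry $0$ if $C_l$ belongs to an $i$ with $R_i\ge r$. This vector depends linearly on $\tau$ and lies in the compact convex set $\prod_l[0,2^{-l}]\subset\ell^2$. The function $\Psi(u)=\sum_j\int\|Y\|^2d\pi_j^u$ is nondecreasing, with values in $[0,d]$. We fix a $u\in(1-2\ve,1-\ve)$ at which $\Psi'(u)$ exists and is at most $2d/\ve$.

Now equip the Markov colouring of $\T$, at level $u$, with messages $\tau_h$. On a finite subtree, let the ports pointing into the subtree emit independently according to $\pi^u$. Compute every other $\tau_h$ as the conditional law of $c_h$, given the mark of its vertex and the retained messages of its predecessors. Since $T_u\pi^u=\pi^u$, these laws are consistent and define a process. Let $Y_h$ be the vector associated with $\tau_h$.

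\begin{lemma}\label{local}
For every $L\ge1$, the vector $Y_h$ is within $\sqrt{2d/(\ve L)}$ in $L^2$ of a function of the colours and erasures within distance $L$ of the vertex of $h$.
\end{lemma}

\begin{proof}
Let $\Psi_L(u')$ be defined like $\Psi(u')$, with $T_{u'}^L\pi^u$ in place of $\pi^{u'}$. Then $\Psi(u')\le\Psi_L(u')$ for $u'\le u$, with equality at $u$. Hence $\Psi_L'(u)\le2d/\ve$.

Let $Y_h^{+e}$ and $Y_h^{-e}$ be the values of $Y_h$ when $e$ is forced to be retained or erased. The second is a conditional expectation of the first. Differentiating with respect to the retention probability of each edge therefore gives
$$
\Psi_L'(u)=\sum_j\sum_e\E\|Y_{h_j}^{+e}-Y_{h_j}^{-e}\|^2 ,
$$
where $e$ runs over the first $L$ layers of edges on the side of $h_j$. For each $j$, some layer contributes at most $2d/(\ve L)$. Condition on the colours and erasures in front of this layer. The possibly erased messages arriving through its edges are then independent, and $Y_{h_j}^{-e}$ does not depend on the one arriving through $e$. By the Efron--Stein inequality, the expected conditional variance of $Y_{h_j}$ is at most $2d/(\ve L)$.
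\end{proof}

The bound in Lemma \ref{local} does not depend on $r$. For each $k$, choose $\ve_k\le1/k$ small enough for Lemma \ref{fix}, and put $L_k=\lceil k/\ve_k\rceil$. Then choose $r_k>R_k$ large enough for Lemma \ref{fix}, and so large that the distance in \eqref{markov} is at most $1/k$ on the ball of radius $L_k+k$. Denote the resulting level, fixed point and process by $u_k$, $\pi^{(k)}$ and $(\omega,Y^{(k)})$. Along a subsequence, $(\omega,Y^{(k)})$ converges weakly to a process $(\omega,Y)$.

\emph{The limit is typical.} Apply the local functions from Lemma \ref{local} to the true colours of $\xi$ and independent erasures. This gives typical processes. By \eqref{markov} and Lemma \ref{local} they have the same limit $(\omega,Y)$.

Let $\F_h$ be generated by the $Y_g$ and the marks at all ports $g$ behind $h$. Then $\F^-\subset\F$ at level $1$.

\emph{The system $\F$ is bounded.} At stage $k$, let $\mathcal C_h$ consist of the retained cluster on the side of $h$, with its marks and its messages behind $h$. The conditional law of $c_h$ given $\mathcal C_h$ is $\tau_h$. Moreover $\mathcal C_h$ and $\mathcal C_{\bar h}$ are independent given $c_h$. So their joint density is $Z(\tau_h,\tau_{\bar h})$.

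Up to any fixed depth, no edge is erased with probability tending to $1$. Also $W_i(\tau_h,\tau_{\bar h})$ is a fixed continuous function $W_i(Y_h,Y_{\bar h})$. Use data processing, the lower semicontinuity of relative entropy, and \eqref{tight}. They show that the joint law of $\F_h$ and $\F_{\bar h}$ has relative entropy at most $C4^{-i}$ with respect to the measure with density $W_i(Y_h,Y_{\bar h})$ over the product of its marginals. By Pinsker's inequality it is a total variation limit of measures with densities in $[1/\Lambda,\Lambda]$. So $\F$ is bounded.

\emph{We have $B_1(\F)>0$.} The same semicontinuity argument gives
$$
J(Y,Y)\le J(\F,\F)\le\liminf_kJ(\pi^{(k)},\pi^{(k)}).
$$
On the other hand, by \eqref{tight} we have for every $i$
$$
\limsup_kJ(\pi^{(k)},\pi^{(k)})\le\sum_j\E\log W_i(Y_{h_j},Y_{\bar h_j})+2C4^{-i}\le J(Y,Y)+2C4^{-i}.
$$
Thus $J(\pi^{(k)},\pi^{(k)})\to J(Y,Y)=J(\F,\F)$. Given $\delta>0$, take a finite-valued function $Q$, almost surely continuous at the $Y_h$, with $J(Q(Y),Q(Y))\ge J(Y,Y)-\delta$. By \eqref{l1},
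$$
V_{u_k}(\pi^{(k)})\le V_{u_k}\big(Q(Y^{(k)})\big)+J(\pi^{(k)},\pi^{(k)})-J\big(Q(Y^{(k)}),Q(Y^{(k)})\big).
$$
The limit of the right-hand side is at most $V_1(Q(Y))+\delta\le V_1(\F)+\delta$. Hence \eqref{Bu} gives $B_1(\F)\ge\gamma/2$.

These three statements contradict Lemma \ref{key}. So \eqref{contra} is impossible, and Theorem \ref{th2} is proved. \qed

\section{Proof of Theorem \ref{th1}}

Let $s\to\infty$ and $N/s\to\alpha\in(0,\infty)$. Constants may depend on $\alpha$. Put $L_{ni}=-\log X_{n,i}$; these are independent standard exponential variables. For $y\in[0,\infty)^s$, the box $\prod_i[0,e^{-y_i}]$ has volume $e^{-|y|}$, where $|y|=\sum_iy_i$. It contains $X_n$ if and only if $L_{ni}\ge y_i$ for all $i$. Let $\chi_y$ be its indicator function minus its volume. By McDiarmid's inequality, each $D\in\{D_N^+,D_N^-,D_N^*\}$ satisfies
\begin{equation}\label{mcd}
\Pp(|D-\E D|\ge\eta)\le2e^{-2N\eta^2}.
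\end{equation}
For a fixed nonempty $S\subset[N]$, the variable $|S|\sum_i\min_{n\in S}L_{ni}$ is a sum of $s$ independent standard exponentials. A union bound over $S$ shows that, with probability tending to $1$,
\begin{equation}\label{small}
\text{every box $y$ contains at most $CN/|y|$ points.}
\end{equation}

\begin{lemma}\label{disc}
Let $D^\pm_{N,M}$ be the maximum of $\pm N^{-1}\sum_n\chi_y(X_n)$ over $y\in(Ms)^{-1}\{0,\dots,M^2\}^s$. Then
$$
\lim_{M\to\infty}\limsup_{s\to\infty}\big(\E D_N^\pm-\E D^\pm_{N,M}\big)=0 .
$$
\end{lemma}

\begin{proof}
The difference is nonnegative. By \eqref{small}, boxes with $|y|>\sqrt M$ contribute $O(M^{-1/2})$. For any other box, round the $y_i$ to multiples of $1/(Ms)$, downwards for the sign $+$ and upwards for the sign $-$. The number of points moves in the favourable direction, and the volume changes by at most $1/M$.

After rounding, the set $A=\{i:y_i>M/s\}$ has at most $2s/\sqrt M$ elements. There are $\exp(O(sM^{-1/2}\log M))$ possibilities for $A$ and the restriction $y_A$. Fix one of them, and let $S$ be the set of points satisfying the constraints in $A$. For all $y$ with this restriction,
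$$
\pm\sum_{n=1}^N\chi_y(X_n)\le\max_{y'}\Big(\pm\sum_{n\in S}\chi_{y'}(X_n)\Big)+\big||S|-Ne^{-|y_A|}\big|,
$$
where $y'$ runs over the vectors in $(Ms)^{-1}\{0,\dots,M^2\}^s$ that vanish on $A$.

The set $S$ is independent of the coordinates outside $A$. By Jensen's inequality, adding the centred terms with $n\notin S$ can only increase the expected maximum. So the right-hand side has expectation at most $N\E D^\pm_{N,M}+\sqrt N$. It changes by at most $3$ when one point is changed. By McDiarmid's inequality, maximizing over $(A,y_A)$ adds $O(NM^{-1/4}\sqrt{\log M})$ to the expectation.
\end{proof}

\emph{Existence of the limit.} Fix $M$. Join the point $n$ to the coordinate $i$ if $L_{ni}<M/s$, and give this edge the weight $\lfloor MsL_{ni}\rfloor$. A point lies in the box $y=(k_i/(Ms))_i$ exactly when each of its edges $(n,i)$ has weight at least $k_i$. This rule defines $D^\pm_{N,M}$ for every weighted bipartite multigraph, and one edge affects it by at most $1/N$. Up to $o(N)$ edges in expectation, our graph consists of $MN$ independent uniform pairs $(n,i)$ with independent uniform weights in $\{0,\dots,M^2-1\}$.

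Take $d>M(1+\alpha)$ and consider $G_{N+s}$ with the following marks. A vertex is a ``point'' with probability $\alpha/(1+\alpha)$, and a ``coordinate'' otherwise. Each of its ports of positive direction is active with probability $M(1+\alpha)/d$ and carries a uniform weight. Keep only the edges from active ports of points to coordinates.

Each permutation then contributes a uniform matching with $(M/d+o(1))N$ edges. This matching can be coupled with independent uniform pairs, up to $O_M(N/d^2)$ edges in expectation. The numbers of points and coordinates are $N+o(N)$ and $s+o(N)$. So the two graphs can be coupled to differ in $O_M(N/d)+o(N)$ edges and $o(N)$ vertices, in expectation.

For labels $x_v\in\{0,\dots,M^2\}$, let $f$ be the proportion of vertices which are points and satisfy the rule above, with $k_i=x_i$. Let $g$ be the average of $x_v\mathbf 1(v\text{ is a coordinate})$. Then
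$$
\Phi^\pm=\pm\Big(\frac{1+\alpha}\alpha f-\exp\Big(-\frac{1+\alpha}Mg\Big)\Big)
$$
are local objectives, and $\E D^\pm_{N,M}=\E\max\Phi^\pm+O_M(1/d)+o(1)$. Apply Theorem \ref{th2}, let $d\to\infty$, and then apply Lemma \ref{disc}. We find that $\E D_N^\pm$ converges to a limit $\Delta^\pm(\alpha)$ which depends only on $\alpha$. By \eqref{mcd},
$$
\E D_N^*\to\Delta(\alpha):=\max\big(\Delta^+(\alpha),\Delta^-(\alpha)\big).
$$

\emph{Continuity and range.} Passing to a random subsample shows that $\E D_N^*$ is nonincreasing in $N$. Jensen's inequality shows that $N\E D_N^*$ is nondecreasing. So $\Delta(\alpha)$ is nonincreasing and $\alpha\Delta(\alpha)$ is nondecreasing, and hence $\Delta$ is continuous. The volume of the smallest anchored box containing all points tends to $e^{-1/\alpha}$. Together with \eqref{ah} this gives
$$
1-e^{-1/\alpha}\le\Delta^+(\alpha)\le\Delta(\alpha)\le\min(1,13/\sqrt\alpha).
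$$
So $\Delta$ tends to $1$ at $0$ and to $0$ at $\infty$.

\emph{Strict monotonicity.} Let $\alpha'<\alpha$. First consider $\Delta^+$. With high probability, an almost optimal box contains at least $N\Delta^+(\alpha)/2$ points. By \eqref{small} its volume is bounded below. Add coordinates until the ratio of points to dimension is $\alpha'$, and in these coordinates take the smallest box containing all points. No point is lost, and the volume is multiplied by $e^{1/\alpha-1/\alpha'}+o(1)$. Hence $\Delta^+(\alpha')>\Delta^+(\alpha)$.

Now suppose that $\Delta^-(\alpha)>0$, and let $y$ attain $D_N^-$ up to $1/N$. With high probability $|y|\le b:=\log(2/\Delta^-(\alpha))$. For a small constant $c>0$, with high probability at least $cs$ coordinates satisfy $y_i>c/s$. Otherwise, round all $y_i$ up to positive multiples of $c/s$, which loses at most $c$. The result is one of $\exp(O(cs\log(1/c)))$ fixed boxes. By Hoeffding's inequality, with high probability all of these have local discrepancy $O(\sqrt{c\log(1/c)})$. For small $c$ this is a contradiction.

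At least $cs/2$ of those coordinates have $y_i\le2b/(cs)$. By the law of large numbers there is a constant $l$ such that all but $cs/4$ coordinates have at most $l$ points with $L_{ni}<2b/(cs)$. So at least $cs/4$ coordinates satisfy $y_i>c/s$ and exclude at most $l$ points each.

Pass to a uniform subsample of $\lfloor\alpha's\rfloor$ points. The conditional expectation of the local discrepancy of $y$ does not change. Each of the $cs/4$ coordinates loses all the points it excludes with probability at least $(1-\alpha'/\alpha)^l-o(1)$. In that case we set $y_i=0$. This adds no point of the subsample to the box, and increases the volume by at least $e^{-b}c/s$. The total expected gain is bounded below, so $\Delta^-(\alpha')>\Delta^-(\alpha)$.

Since $\Delta(\alpha)>0$, these two cases show that $\Delta(\alpha')>\Delta(\alpha)$. Thus $\Delta$ is a continuous, strictly decreasing bijection onto $(0,1)$.

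\emph{Conclusion.} The numbers $\E D_N^*\in[0,1]$ are monotone in $N$, and $\Delta$ is continuous with limits $1$ and $0$. So the convergence is uniform:
\begin{equation}\label{unif}
\lim_{s\to\infty}\sup_{N\ge1}|\E D_N^*-\Delta(N/s)|=0 .
\end{equation}
Once this supremum is at most $\eta/4$, the bound in Theorem \ref{th1} follows from \eqref{mcd}. \qed

\begin{proof}[Proof of Corollary \ref{co1}]
Let $N/s\to\alpha$. By Theorem \ref{th1}, $\Pp(D_N^*\le\ve)$ tends to $1$ if $\alpha>\Delta^{-1}(\ve)$, and to $0$ if $0<\alpha<\Delta^{-1}(\ve)$. It also tends to $0$ if $\alpha=0$, since then $\E D_N^*\to1$ by \eqref{unif}, while $D_N^*\le1$. So $n(s,\ve,q)/s$ is bounded, and its only limit point is $\Delta^{-1}(\ve)$.
\end{proof}

\end{document}
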